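# Almost Optimal Error Bounds for Noisy Submodular Minimization with Multiple-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a submodular function on $n$ elements from $T$ independent noisy copies, each of which can be evaluated on $k$ sets chosen at once. Ito (2019) proved that for $k\le n+1$ the optimal additive error lies between $n/\sqrt{kT}$ and $n^{3/2}/\sqrt{kT}$, and asked for tight bounds. We show that error $n^{1+o(1)}/\sqrt{kT}$ is attainable for every such $k$, every $T$ and every distributive lattice, however the noise is correlated within a copy. When the copies are themselves submodular on $2^{[n]}$, we obtain error $T^{o(1)}(n/\sqrt{2^kT}+\sqrt{n/T})$ for all $n$, $k$ and $T$. Both bounds match Ito's lower bounds up to subpolynomial factors. They concern the number of oracle calls, and we make no claim about running time.

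## 1 Introduction

A function $f$ on the subsets of $[n]=\{1,\dots,n\}$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y). \tag{1}$$

Such a function can be minimized in polynomial time when its exact values are available. In applications such as pricing, however, one sees only random outcomes whose means are the values of $f$.

Ito [1] modelled this by independent random functions $\hat f_1,\dots,\hat f_T$ with mean $f$. In round $t$ the algorithm names $k$ sets and sees their values under $\hat f_t$. Ito gave upper and lower bounds on the additive error, with and without the assumption that each $\hat f_t$ is submodular. Without the assumption they differ by a factor $\sqrt n$ for every $k$. With it, they differ by up to $\sqrt{n/\log n}$. Closing these gaps was left open.

We close both gaps up to subpolynomial factors by improving the upper bounds (Table 1).

Table 1: Additive error bounds. Lower bounds are capped at a constant.

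| Noise | Feedback | Upper bound [1] | **This paper** | Lower bound [1] |
|---|---|---|---|---|
| arbitrary | $1\le k\le n+1$ | $\frac{n^{3/2}}{\sqrt{kT}}$ | $\frac{n^{1+o(1)}}{\sqrt{kT}}$ | $\frac{n}{\sqrt{kT}}$ |
| arbitrary | $k=n+1$ | $\frac{n}{\sqrt T}$ | $n^{o(1)}\sqrt{\frac nT}$ | $\sqrt{\frac nT}$ |
| submodular | $2\le k\le n+1$ | $\frac{n}{\sqrt{kT}}$ | $T^{o(1)}\big(\frac{n}{\sqrt{2^kT}}+\sqrt{\frac nT}\big)$ | $\frac{n}{\sqrt{2^kT}}+\sqrt{\frac nT}$ |

The $k$ answers of a round may be perfectly correlated, so one cannot treat them as $k$ single-point rounds. The lower bound $\sqrt{n/T}$ holds even if each $\hat f_t$ is revealed completely. Our results say that $n+1$ values per round are almost as good as this full information, and that $\log_2 n$ values suffice when the noise is submodular.

Our algorithm estimates subgradients of a smoothed Lovász extension. Smoothing lowers the variance but causes bias. We show that the bias is small whenever the perturbation is Lipschitz in a metric defined by a few earlier iterates. We take the iterates to be posterior means under a prior. While the error is large, they must keep moving apart elements that are close in this metric. A martingale inequality (Lemma 3) limits the total amount of such movement. The inequality does not involve the noise, so the feedback model enters only through one estimation problem, which we solve separately in the two settings.

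## 2 Related Work

Hazan and Kale [2] combined the Lovász extension with gradient descent for online submodular minimization, and Ito [1] adapted this method to the present model. Later work on bandit feedback includes gap-dependent bounds [3] and dynamic regret bounds [6]. Fokkema et al. [4] obtained stochastic regret $\tilde O(n^{3/2}\sqrt T)$; see also [5, Chapter 13]. We know of no published improvement of the worst-case errors in [1]. Convexity alone cannot give our rates, since Lipschitz convex functions on the $n$-dimensional ball need $\Omega(n^{5/2}/\varepsilon^2)$ noisy queries for small $\varepsilon$ [7]. With an exact oracle, subgradients can be sparsified by adaptive search [8; 9], but a single round does not allow such a search.

Several of our tools have known origins. Minimax duality followed by a Bayesian analysis was used for convex bandits by Bubeck et al. [10], building on Russo and Van Roy [11]. Lemma 1 uses the Hessian comparison behind the Sudakov–Fernique inequality [12], and is related to Razborov's bound on submodular complexity measures [13]. Lemma 2 uses partitions of unity as in Lee and Naor [14], and combines consecutive scales as in oblivious routing [15]. Our schedule for keeping iterates is the logarithmic method [16]. The estimators use gradient estimation by smoothing [17], subsampling by magnitude [18], the sprinkling argument of [19], Lindeberg replacement and Richardson extrapolation.

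## 3 Problem Setting

Let $L\subseteq2^{[n]}$ be a nonempty family closed under union and intersection, and let $f:L\to[-1,1]$ be submodular. The oracles $\hat f_1,\dots,\hat f_T:L\to[-1,1]$ are independent random functions with $\mathbf E[\hat f_t(X)]=f(X)$ for all $X\in L$. An *instance* consists of $f$ and the laws of the oracles.

The algorithm knows $L$, $k$ and $T$. In round $t$ it chooses $k$ members of $L$, using only earlier rounds, and then observes their values under $\hat f_t$. It finally outputs $\hat X\in L$, with error $E_T=f(\hat X)-\min f$. The following assumption applies only where stated.

**Assumption 1.** *Every $\hat f_t$ is submodular, and $k\ge2$.*

## 4 Our Contribution

**Theorem 1.** *Let $n,T\ge3$ and $1\le k\le n+1$. For every $L$ there is an algorithm such that, on every instance,*

$$\mathbf E[E_T]\le e^{O(\sqrt{\log n\log\log n})}\cdot\frac{n}{\sqrt{kT}}. \tag{2}$$

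*If $L=2^{[n]}$, there is an algorithm such that, on every instance satisfying Assumption 1,*

$$\mathbf E[E_T]\le e^{O((\log T)^{2/3}(\log\log T)^{1/3})}\Big(\frac{n}{\sqrt{2^kT}}+\sqrt{\frac nT}\Big). \tag{3}$$

These bounds should be compared with the following known results.

**Theorem 2** (Ito [1, Theorems 1 and 2]). *For every $L$, expected error $O(n^{3/2}/\sqrt{kT})$ is attainable. For $L=2^{[n]}$, every algorithm has worst-case expected error $\Omega(\min\{1,n/\sqrt{kT}\})$. On instances satisfying Assumption 1, it has worst-case expected error $\Omega(\min\{1,n/\sqrt{2^kT}+\sqrt{n/T}\})$.*

Hence, for $\varepsilon$ below a small constant, the number of rounds needed for error $\varepsilon$ is $n^{2+o(1)}/(k\varepsilon^2)$. Under Assumption 1 it is $(n/\varepsilon)^{o(1)}(n^22^{-k}+n)/\varepsilon^2$.

Neither bound has a lower-order term. For example, constant accuracy under Assumption 1 takes $n^{1+o(1)}$ rounds of $\log_2n$ queries. The factor in (3) depends on $T$, and it is $n^{o(1)}$ whenever $T$ is polynomial in $n$.

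## 5 Algorithm

All lemmas are proved in Appendix A. We may assume that $T\ge n$ and that $T$ exceeds a large constant, since otherwise Theorem 1 is trivial. Put

$$\ell=\lceil100\log_2T\rceil,\quad \Lambda=\big\lceil e^{\sqrt{\log T\log\log T}}\big\rceil,\quad D=\lceil\log_\Lambda T\rceil,\quad \Gamma=e^{(\log T)^{2/3}(\log\log T)^{1/3}}.$$

Then $\ell^D\le\Lambda^{O(1)}$ and $\Lambda\le\Gamma^{O(1)}$.

### 5.1 Preliminary

**Lovász extension.** Add an element $\top$ that lies in every member of $L$ and an element $\bot$ that lies in none. Merge elements that no member separates. Call the resulting ground set $V$, and let $m=|V|\le n+2$. Let $h=f-\min f$ on $L$. Extend $f$, $h$ and $\hat f_t$ by the value $0$ on $\emptyset$ and $V$. This preserves submodularity, because these two sets are comparable with all others.

Write $H_x(\theta)=\{i:x_i\ge\theta\}$. Let $\mathcal C$ be the set of $x\in\mathbb R^V$ whose level sets all lie in $L\cup\{\emptyset,V\}$. By Birkhoff's theorem, $\mathcal C=\{x:x_i\ge x_j\text{ whenever }i\succeq j\}$ for a partial order on $V$. On $\mathcal C$ define

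$$\tilde f(x)=\int_{\mathbb R}f(H_x(\theta))\,d\theta,\qquad \tilde h(x)=\int_{\mathbb R}h(H_x(\theta))\,d\theta=\tilde f(x)-(x_\top-x_\bot)\min_L f.$$

Both functions are convex [20], positively homogeneous, and unchanged by adding a constant vector. Both satisfy (1) for coordinatewise minimum and maximum. Also $0\le\tilde h(x)\le2(x_\top-x_\bot)$.

**Reduction to a known prior.** Round each answer, independently and without bias, to a neighbouring multiple of $T^{-30}$. There are then finitely many deterministic algorithms. By the minimax theorem, it suffices to give, for each finitely supported prior on instances, a randomized algorithm whose average error is at most $\varepsilon$.

Fix such a prior. Expectations now include it. Let $x^*$ be the indicator vector of a fixed minimizer of the instance. Let $\mathcal F_t$ be the history before round $t$, including internal randomness, and put $p_t=\mathbf E[x^*\mid\mathcal F_t]$.

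### 5.2 Smoothing by Earlier Iterates

Let $x^1,\dots,x^N\in\mathcal C\cap[-1,2]^V$ with $N\le T$, and define

$$d(i,j)=\max_b|x^b_i-x^b_j|. \tag{4}$$

Suppose that $d(i,j)\ge d_0\ge T^{-2}$ for all $i\ne j$. Lipschitz constants refer to this metric. The first lemma says that Lipschitz perturbations are harmless.

**Lemma 1.** *If $\xi\in\mathbb R^V$ is $(4\ell\sqrt N)^{-1}$-Lipschitz, then $z=2\sum_bx^b+\xi$ lies in the interior of $\mathcal C$, and $\tilde h(z)\le8\sum_b\tilde h(x^b)+1/T$.*

The second lemma expands any vector in Lipschitz functions. Write $\bar v_C$ for the mean of $v$ over $C\subseteq V$.

**Lemma 2.** *There are $O(\ell^2)$ partitions of $V$, each with a scale in $[d_0/2,4]$ that bounds the diameters of its cells. There are also $Q=O(\ell^3)$ classes. A class of scale $r\ge d_0$ is a pair of these partitions, of scales $r/2$ and $r$. The scales and the pairing depend only on $d_0$ and $\ell$.*

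*The atoms of a class are the intersecting pairs $a=(C,C')$ of cells of its two partitions. Each atom has a function $\phi_a:V\to[0,1]$ that vanishes outside $C\cap C'$ and is $O(\ell N/r_a)$-Lipschitz, where $r_a$ is the scale of its class. With $\delta_a(v)=\bar v_C-\bar v_{C'}$, the vector $v-\sum_a\delta_a(v)\phi_a$ is constant for every $v\in\mathbb R^V$.*

The third lemma tells us which iterates to keep. For an integer $0\le s<\Lambda^D$, let

$$A(s)=\big\{0\le s'\le s:\ \Lambda^j\text{ divides }s'\text{ and }\lfloor s'/\Lambda^{j+1}\rfloor=\lfloor s/\Lambda^{j+1}\rfloor\text{ for some }0\le j<D\big\}.$$

Then $s\in A(s)$ and $|A(s)|\le\Lambda D$. Define the Huber function and the cost of a vector on a partition by

$$\varphi_r(z)=\max_{|y|\le1}\Big(yz-\frac{ry^2}2\Big),\qquad \mathrm{cost}_r(\mathcal P,v)=\sum_{C\in\mathcal P}\sum_{i\in C}\varphi_r(v_i-\bar v_C). \tag{5}$$

The function $\varphi_r$ is even, convex and $1$-Lipschitz. It satisfies $\varphi_r(z+z')\le2\varphi_r(z)+2\varphi_r(z')$, and $\frac r\rho\varphi_r\le\varphi_\rho\le\varphi_r$ for $\rho\ge r$.

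**Lemma 3.** *Let $(p_s)_{s=0}^{\Lambda^D}$ be any martingale in $[0,1]^V$, and let $r\ge T^{-3}$. Let $\mathcal P_s$ be a partition determined at time $s$. Suppose that $|p_{s'}(i)-p_{s'}(i')|\le2r$ whenever $s'\in A(s)$ and $i,i'$ share a cell of $\mathcal P_s$. Then*

$$\mathbf E\sum_s\mathrm{cost}_r(\mathcal P_s,p_{s+1}-p_s)\le\Lambda^{O(1)}m.$$

### 5.3 Estimators of Subgradients

Fix a target error $\varepsilon\in[\sqrt{m/T},1]$. A *task of scale $r$* consists of a vector $y$, disjoint nonempty sets $V_a\subseteq V$ of sizes $w_a$, and vectors $e_a\in[0,r]^V$ supported on $V_a$. We require that

$$x(\sigma)=y+\sum_a\sigma_ae_a\in\mathcal C\cap[-1,2]^V$$

for all sign vectors $\sigma$. The goal is to estimate $\gamma_a=\mathbf E_\sigma[\sigma_a\tilde f(x(\sigma))]$, with $\sigma$ uniform, from a single round. An estimator has *quality* $G\ge1$ if, on every instance,

$$|\mathbf E\hat\gamma_a-\gamma_a|\le T^{-10},\qquad \mathbf E\sum_a\frac{\hat\gamma_a^2}{w_a}\le Gr,\qquad |\hat\gamma_a|\le\frac{Grw_a}{\varepsilon}. \tag{6}$$

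**Lemma 4.** *Every task of scale $r\ge\varepsilon/m$ has an estimator of quality $O(1+m/k)$.*

**Lemma 5.** *If $L=2^{[n]}$ and Assumption 1 holds, every task of scale $r\ge\varepsilon$ has an estimator of quality $\Gamma^{O(1)}(1+m2^{-k})$.*

To ensure these lower bounds on $r$, we fix some *separating vectors* in $\mathcal C\cap[0,\varepsilon]^V$.

- For Lemma 4, take $\varepsilon/m$ times the vector of ranks in a linear extension of $\succeq$. Set $d_0=\varepsilon/m$.
- For Lemma 5, take $\varepsilon$ times the indicators of at most $\ell$ members of $L$ that separate all points of $V$. Set $d_0=\varepsilon$.

### 5.4 Proof of Theorem 1

Let $N=2\Lambda D+\ell$ and $\kappa=1/(100N)$. The atoms of one class have disjoint supports. Hence we can fix $\eta=\Lambda^{-O(1)}$ such that $\eta\sum_ar_a\zeta_a\phi_a$ is bounded by $1$ and $(4\ell\sqrt N)^{-1}$-Lipschitz whenever all $|\zeta_a|\le1$.

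**Algorithm 1** (for a known prior). For $t=1,\dots,T$:

1. Let $q_t$ minimize $\mathbf E[\tilde h(p_t+q)+\tilde h(q)\mid\mathcal F_t]$ over $q\in\mathcal C\cap[-1,1]^V$. Let $\Delta_t=\mathbf E[\tilde h(p_t+q_t)+\tilde h(q_t)]$.
2. If $\Delta_t\le\varepsilon$, put $y=p_t+q_t$, output $H_y(\theta)$ for a uniform $\theta\in(y_\bot,y_\top]$, and stop.
3. Assign round $t$ to group $\lceil\log_2(\Delta_t/\varepsilon)\rceil$. Let $t_0<\dots<t_s=t$ be the rounds of this group so far.
4. Let $x^1,\dots,x^N$ consist of the vectors $p_{t_{s'}}+q_{t_{s'}}$ and $q_{t_{s'}}$ for $s'\in A(s)$, and the separating vectors, padded with zeros. Apply Lemma 2.
5. Draw independent $\zeta_a\in[-1,1]$ with density proportional to $e^{-\ell|\zeta|}$. Put $z_t=\kappa\big(2\sum_bx^b+\eta\sum_ar_a\zeta_a\phi_a\big)$ and $x_t=p_t+z_t$.
6. Pick a class $c_t$ uniformly. Run the estimator on its atoms $a=(C,C')$, with $V_a=C\cap C'$, $e_a=\kappa\eta r_a|\zeta_a|\phi_a$ and $y=x_t-\sum_{a\in c_t}\mathrm{sign}(\zeta_a)e_a$.

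The numbers $\Delta_t\le2$ are deterministic, so the $O(\ell)$ groups are deterministic too. By Lemma 1, $z_t\in\mathcal C\cap[-1,1]^V$ for all $\zeta$, so Step 6 defines a task. In Step 2 we have $y_\top-y_\bot\ge1$. The output therefore has average error at most $\mathbf E\tilde h(y)\le\varepsilon$.

Let $G$ be the quality given by Lemma 4 or Lemma 5. Take $\varepsilon=\Lambda^{c_0}\sqrt{mG/T}$ for a large constant $c_0$. If $\varepsilon>1$, any output has error at most $2\varepsilon$. Otherwise we claim that the algorithm stops. Suppose instead that $\Delta_t>\varepsilon$ in all $T$ rounds.

**The subgradient separates $p_t$ from $x^*$.** Each vector in Step 4 has $\mathbf E\tilde h(x^b)\le2\Delta_t$. Lemma 1 gives

$$\mathbf E\tilde h(z_t)\le\kappa(16N\Delta_t+1/T)\le\Delta_t/4.$$

The vector $z_t$ depends only on $\mathcal F_t$ and fresh randomness, so it is a candidate in Step 1. Thus $\mathbf E[\tilde h(x_t)+\tilde h(z_t)]\ge\Delta_t$.

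Let $g$ be a subgradient of $\tilde h$ at $x_t$. By homogeneity, $\langle g,x_t\rangle=\tilde h(x_t)$, and $\langle g,x\rangle\le\tilde h(x)$ for all $x\in\mathcal C$. Since $\tilde h(x^*)=0$,

$$\mathbf E\langle g,p_t-x^*\rangle\ge\mathbf E[\tilde h(x_t)-\tilde h(z_t)]\ge\Delta_t/2>\varepsilon/2. \tag{7}$$

The vector $p_t-x^*$ vanishes at $\top$ and $\bot$. So (7) also holds for the corresponding subgradient of $\tilde f$, which we now call $g$.

**The posterior mean must move.** Since $g$ is orthogonal to constant vectors, Lemma 2 gives $\langle g,v\rangle=\sum_a\delta_a(v)\langle g,\phi_a\rangle$. Condition on the instance and on $\mathcal F_t$. Almost everywhere, $\partial\tilde f(x_t)/\partial\zeta_a=\kappa\eta r_a\langle g,\phi_a\rangle$. Integration by parts gives

$$\kappa\eta r_a\,\mathbf E_\zeta\langle g,\phi_a\rangle=\ell\,\mathbf E_\zeta[\mathrm{sign}(\zeta_a)\tilde f(x_t)]+O(\ell e^{-\ell}).$$

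The last expectation is the mean of $\gamma_a$ when the class of $a$ is picked. Put $K=\ell Q/(\kappa\eta)=\Lambda^{O(1)}$. Then (6) and (7) give

$$K\,\mathbf E\sum_{a\in c_t}\frac{\hat\gamma_a\,\delta_a(p_t-x^*)}{r_a}\ge\frac\varepsilon2-O\Big(\frac{KmT^{-10}}{d_0}\Big)\ge\frac\varepsilon4. \tag{8}$$

Let $p_t^+$ be the posterior mean at the next round of the same group, or $x^*$ if there is no such round. The estimates and atoms of round $t$ are known by then. We may therefore replace $x^*$ by $p_t^+$ in (8).

Put $\lambda=\varepsilon/(4KG)$. By (6), $\lambda\hat\gamma_a/(r_aw_a)\in[-1,1]$. Using this number as $y$ in (5) gives, for all $z$,

$$\frac{\hat\gamma_az}{r_a}\le\frac{w_a}\lambda\varphi_{r_a}(z)+\frac{\lambda\hat\gamma_a^2}{2r_aw_a}.$$

The last terms contribute at most $K\lambda G/2=\varepsilon/8$ to (8). Hence

$$\mathbf E\sum_{a\in c_t}w_a\,\varphi_{r_a}\big(\delta_a(p_t^+-p_t)\big)\ge\frac{\varepsilon^2}{32K^2G}. \tag{9}$$

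**It cannot move that much.** For each $i\in C\cap C'$, write $\delta_a(v)=(v_i-\bar v_{C'})-(v_i-\bar v_C)$. The sum in (9) is then at most twice the total cost of $p_t^+-p_t$ on all partitions of Lemma 2, each at its own scale.

Apply Lemma 3 to each group and each position in the list of partitions. The martingale is $p_{t_0},p_{t_1},\dots,x^*$, continued as a constant with singleton partitions. The hypothesis of the lemma holds by (4), since each $p_{t_{s'}}$ with $s'\in A(s)$ is a difference of two vectors $x^b$. Summing (9) over $t$ gives

$$T\varepsilon^2\le\Lambda^{O(1)}mG,$$

with an exponent that does not depend on $c_0$. This is a contradiction for large $c_0$.

So error $\Lambda^{O(1)}\sqrt{mG/T}$ is attainable. With Lemma 5 this proves (3). With Lemma 4 it gives error $\Lambda^{O(1)}n/\sqrt{kT}$, and the next lemma completes the proof. $\square$

**Lemma 6.** *If error $e^{O(\sqrt{\log T\log\log T})}n/\sqrt{kT}$ is attainable for all $L$ and $T$, then so is (2).*

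## 6 Conclusion and Open Questions

We have shown that both lower bounds of [1] are tight up to subpolynomial factors, for all $k$ and $T$. Our algorithms come from the minimax theorem, whereas those of [1] are efficient. It remains open to attain (2) and (3) for all $k$ and $T$ in polynomial time, and to remove the subpolynomial factors.

## A Proof of Lemmas

Symbols introduced in a proof are local to it.

### A.1 Proof of Lemma 1

Write $\xi=t_0\xi'$, where $t_0=(4\ell\sqrt N)^{-1}$ and $\xi'$ is $1$-Lipschitz. For $\omega\in[-1,1]^N$ and $|t|\le t_0$, let

$$u(\omega,t)=\tilde h\Big(\sum_b(2+\omega_b)x^b+t\xi'\Big).$$

If $i\succ j$, coordinate $i$ of the argument exceeds coordinate $j$ by at least $(1-t_0)d(i,j)>0$. So the arguments form a compact subset of the interior of $\mathcal C$. Also $0\le u\le O(N)$.

We may assume that $\tilde h$ is smooth near this set, by convolving with a bump function and letting its radius tend to zero. Its Hessian $B$ has nonpositive off-diagonal entries by submodularity. Its rows sum to zero by invariance under constants. Thus

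$$v^\top Bv=\sum_{i<j}|B_{ij}|(v_i-v_j)^2.$$

Since $(\xi'_i-\xi'_j)^2\le\sum_b(x_i^b-x_j^b)^2$, we obtain $\partial_t^2u\le\sum_b\partial_{\omega_b}^2u$.

Let the $\omega_b$ be independent with density $\chi(\omega)=c(1-\omega^2)^\ell$, where $c\le\ell$. Separating the cases $1-\omega^2\ge\frac12$ and $1-\omega^2<\frac12$ shows that $\chi''\le16\ell^2(\chi+\ell2^{-\ell})$.

Put $U(t)=\mathbf E[u(\omega,t)+u(\omega,-t)]$. Both $\chi$ and $\chi'$ vanish at $\pm1$, so integrating by parts twice gives

$$U''\le16N\ell^2\big(U+O(N\ell2^{-\ell})\big)\le t_0^{-2}\Big(U+\frac1{2T}\Big).$$

Since $U'(0)=0$, it follows that $U(t_0)\le\cosh(1)\,(U(0)+\frac1{2T})$. Sublinearity gives $U(0)\le4\sum_b\tilde h(x^b)$. Jensen's inequality and $u\ge0$ give $\tilde h(z)=u(0,t_0)\le U(t_0)$. $\square$

### A.2 Proof of Lemma 2

The scales are the powers of two, from the largest one below $d_0$ up to $4$. At scale $4$, take $\ell$ copies of the partition $\{V\}$.

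At a scale $r<4$, embed $V$ in $\mathbb R^N$ by $i\mapsto(x_i^b)_b$ and cut it by a randomly shifted grid of side $r$. With probability at least $1/2$, a given point has distance at least $r/(4N)$ from every point outside its cell. Since $m2^{-\ell}<1$, there are $\ell$ such partitions for which each point has this property at least once.

For each cell $C$ of the $\ell$ partitions of scale $r$, let

$$\beta_C(i)=\min\{r,d(i,V\setminus C)\},\qquad \psi_C=\beta_C\Big/\sum_{C'}\beta_{C'},$$

where $d(i,\emptyset)=\infty$. The denominator is $2\ell$-Lipschitz and at least $r/(4N)$. So $\psi_C$ is $O(\ell N/r)$-Lipschitz and vanishes outside $C$, and $\sum_C\psi_C=1$.

Put $P_rv=\sum_C\bar v_C\psi_C$. At the smallest scale all cells are singletons, so $P_rv=v$. At the largest scale $P_rv$ is constant. For consecutive scales,

$$P_{r/2}v-P_rv=\sum_{C,C'}(\bar v_C-\bar v_{C'})\psi_C\psi_{C'},$$

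where $C$ has scale $r/2$ and $C'$ has scale $r$. Take as classes all pairs of partitions of consecutive scales, and let $\phi_a=\psi_C\psi_{C'}$. Summing over $r$ proves the lemma. $\square$

### A.3 Proof of Lemma 3

**Nested partitions.** Cut the real line into intervals of length $R=4\Lambda Dr$, with an independent uniform offset. To *refine* a partition by a vector is to separate elements whose coordinates lie in different intervals.

A *$j$-block* is an integer interval $[b\Lambda^j,(b+1)\Lambda^j)$ within $[0,\Lambda^D)$. Give the single $D$-block the partition $\{V\}$. Let $J$ be a $(j+1)$-block, divided into $j$-blocks $I_b=[s_b,s_{b+1})$ for $0\le b<\Lambda$. Give $I_b$ the partition of $J$ refined by $p_{s_0},\dots,p_{s_b}$.

For a block $I$, let $z^I_s$ be $p_s$ minus its cell means in the partition of $I$. That partition is known at the start of $I$. So $z^I_s$ is a martingale in $[-1,1]^V$, up to and including the right endpoint of $I$.

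Put $\rho_j=8^{D-j}R$. Let $I\subseteq J$ be the $j$-block and the $(j+1)$-block containing $s$. Call $(s,i)$ *$j$-critical* if

$$|z^I_s(i)|\le3\rho_j\quad\text{and}\quad|z_s^J(i)|\ge\rho_{j+1}.$$

The second condition is dropped when $j=D$. Let $\Sigma_j$ be the expected sum of $\varphi_r(z^I_{s+1}(i)-z^I_s(i))$ over all $j$-critical pairs.

By convexity,

$$\mathrm{cost}_r(\mathcal P_s,v)\le\sum_{C\in\mathcal P_s}\frac1{|C|}\sum_{i,i'\in C}\varphi_r(v_i-v_{i'}).$$

The partition of the $0$-block $\{s\}$ is $\{V\}$ refined by the vectors $p_{s'}$ with $s'\in A(s)$. Each pair $i,i'$ in this sum therefore shares a cell of it with probability at least $1/2$ over the offset.

For a pair that does, take the largest $j$ with $|z^I_s(i)|\le2\rho_j$. It exists because $j=0$ qualifies. In every block containing $s$, the values of $z_s$ at $i$ and $i'$ differ by at most $R$. Hence both $(s,i)$ and $(s,i')$ are $j$-critical. The two elements also share a cell in $I$, so the difference of their increments is the same for $p$ and for $z^I$.

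Consequently the quantity in the lemma is at most $8\sum_j\Sigma_j$, averaged over the offset. We now fix the offset.

**Large deviations from the cell means.** For a $j$-block $I$, let $Z_I(i)$ be the maximum of $|z^I_s(i)|$ over $I$ and its right endpoint. Put

$$Y_I(i)=Z_I(i)\,\mathbf 1\{Z_I(i)\ge\rho_j\},\qquad S_j=\sum_{j\text{-blocks }I}\mathbf E\|Y_I\|_1.$$

Then $S_D\le m$. We claim that $S_j\le O(\ell^2)S_{j+1}$.

Fix a $(j+1)$-block $J$. Let $\Pi_b$ be the matrix that averages over the cells of $I_b$. Define $\Pi_\Lambda$ by one further refinement, by $p_{s_\Lambda}$. Let $W_b$ be the entrywise absolute value of $\Pi_{b+1}-\Pi_b$. This matrix is symmetric, and its row $i$ sums to $2(1-|C_{b+1}(i)|/|C_b(i)|)$, where $C_b(i)$ is the cell of $i$. Since $1-x\le\ln(1/x)$, the row and column sums of $\sum_bW_b$ are at most $2\ln m$.

Put $u_b=(\Pi_{b+1}-\Pi_b)p_{s_{b+1}}=(\Pi_{b+1}-\Pi_b)z^J_{s_{b+1}}$. Coordinatewise,

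$$|u_b|\le W_b(\rho_{j+1}\mathbf 1+Y_J). \tag{10}$$

We have $z^{I_b}_{s_{b+1}}=(p_{s_{b+1}}-\Pi_{b+1}p_{s_{b+1}})+u_b$, and the first term is bounded by $R$. Since $R+2\rho_{j+1}\le\rho_j/2$, we get

$$\big(|z^{I_b}_{s_{b+1}}|-\rho_j/2\big)_+\le W_bY_J.$$

For $\theta\ge\rho_j$, Doob's maximal inequality now gives $\Pr[Z_{I_b}(i)\ge\theta]\le\frac2\theta\,\mathbf E(W_bY_J)(i)$. Since $\rho_j\ge T^{-3}$ and $Z_{I_b}\le1$, integrating this tail gives $\mathbf EY_{I_b}(i)\le O(\ell)\,\mathbf E(W_bY_J)(i)$. Summing over $i$, $b$ and $J$ proves the claim. Hence $S_j\le\Lambda^{O(1)}m$ for all $j$.

**The critical increments.** Let $\varphi=\varphi_{4\rho_j}$. The remainder $\varphi(z+\delta)-\varphi(z)-\varphi'(z)\delta$ is always nonnegative. For $|z|\le3\rho_j$, a comparison of second derivatives shows that it is at least

$$\tfrac14\varphi_{\rho_j}(\delta)\ge\tfrac r{4\rho_j}\varphi_r(\delta).$$

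Let $j<D$, and fix $J$ and $i$. Let $\tau$ be the first time in $J$ with $|z^J_\tau(i)|\ge\rho_{j+1}$. All $j$-critical times of $i$ in $J$ occur at or after $\tau$.

Sum the remainders for the increments $z^{I_b}_{s+1}(i)-z^{I_b}_s(i)$ over $s\ge\tau$ in $J$. The linear terms have mean zero. The values of $\varphi$ telescope, apart from a change of at most $|u_b(i)|$ at the end of each $I_b$. After the last refinement the value is at most $R$. So the expected sum is at most

$$\mathbf E\Big[\mathbf 1\{Z_J(i)\ge\rho_{j+1}\}\Big(R+\sum_b|u_b(i)|\Big)\Big].$$

By (10), the total over $i$ and $J$ is $O(\ell)S_{j+1}$. Thus $\Sigma_j\le O(\ell\rho_j/r)S_{j+1}$. For $j=D$, telescoping from time $0$ gives $\Sigma_D\le4(\rho_D/r)m$. Finally, $\rho_j/r\le8^D\cdot4\Lambda D\le\Lambda^{O(1)}$. $\square$

### A.4 Proof of Lemma 4

Draw a uniform $u\in[0,1]$ and independent uniform sign vectors $\sigma^1,\dots,\sigma^k$. Put $\theta_j=-1+3(j-1+u)/k$. Let $o_j$ be the rounded value of $\hat f_t$ on $H_{x(\sigma^j)}(\theta_j)$. No query is needed if this set is $\emptyset$ or $V$.

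Call $j$ *active* for $a$ if $|y_i-\theta_j|\le r$ for some $i\in V_a$. Define

$$\hat\gamma_a=\frac3k\sum_{j\text{ active for }a}o_j\,\sigma^j_a.$$

For inactive $j$, the queried set does not depend on $\sigma_a^j$. The omitted terms therefore have mean zero, and $\mathbf E\hat\gamma_a=\gamma_a$.

The number $N_a$ of active indices satisfies $N_a\le w_a(rk+1)$ and $\mathbf EN_a\le w_ark$. Using $r\ge\varepsilon/m$, we get

$$|\hat\gamma_a|\le3w_a(r+1/k)\le3(1+m/k)\,rw_a/\varepsilon.$$

Now condition on $\hat f_t$ and $u$. The summands become independent. Their means $\beta_{ja}$ satisfy $\sum_a\beta_{ja}^2\le1$ by Bessel's inequality, and $\sum_j\beta_{ja}^2\le N_a$. Therefore

$$\mathbf E[\hat\gamma_a^2\mid\hat f_t,u]\le\frac9{k^2}\Big(N_a+N_a\sum_j\beta_{ja}^2\Big)\le\frac{9w_a}{k^2}\Big(2N_a+rk\sum_j\beta_{ja}^2\Big).$$

Divide by $w_a$, sum over $a$, and use $\sum_aw_a\le m$. This gives $\mathbf E\sum_a\hat\gamma_a^2/w_a\le9r(1+2m/k)$. $\square$

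### A.5 Proof of Lemma 5

Let $P=\lceil(\log T/\log\log T)^{1/3}\rceil$. If $k\le4P^2+3$, then $2^k\le\Gamma^{O(1)}$ and Lemma 4 suffices. If $k>\log_2T$, we use only $\lfloor\log_2T\rfloor$ queries, for which $m2^{-k}=O(1)$. So assume $4P^2+3<k\le\log_2T$.

Put $B=T^{40/P}$ and $M=k^P$. Then $B,M,k^{P^2}\le\Gamma^{O(1)}$ and $B\ge\ell^{10}$. Write $F(a\mid S)=F(S\cup a)-F(S\setminus a)$.

**Claim.** *Let $F$ be a submodular function on all subsets of at most $m$ elements, with values in $[-1,1]$ and range $\omega=\max F-\min F$. From $k$ rounded values, chosen at once, one can compute $\hat u$ such that, for uniform $S$,*

$$|\mathbf E\hat u_a-\mathbf EF(a\mid S)|=O(T^{-11}),\qquad|\hat u_a|\le\Gamma^{O(1)},\qquad\mathbf E\|\hat u\|_2^2\le\Gamma^{O(1)}(\omega+1/T)(1+m2^{-k}).$$

We first deduce the lemma. Draw $\theta$ uniformly from $[-1,2]$, and let $F_\theta(\sigma)=\hat f_t(H_{x(\sigma)}(\theta))$. The $e_a$ are nonnegative with disjoint supports, so $\sigma\mapsto H_{x(\sigma)}(\theta)$ preserves meets and joins. Hence $F_\theta$ is submodular. Apply the Claim to it and put $\hat\gamma=\frac32\hat u$. Since $r\ge\varepsilon\ge1/T$, all of (6) follows once we show that the ranges satisfy $\int\omega_\theta\,d\theta=O(r)$.

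Along a maximal chain of $2^{[n]}$, the positive increments of $\hat f_t$ sum to at most $2$, by submodularity. The negative ones therefore sum to at least $-4$. Including the two adjoined sets, $\hat f_t$ has total variation at most $8$ along any chain.

The sets used by $F_\theta$ lie between $H_y(\theta+r)$ and $H_y(\theta-r)$. For the thresholds $\theta+2rj$ with $j\in\mathbb Z$, these intervals are consecutive. In each, pick the set whose value is farthest from the value at the lower end. These sets and the ends form a chain, so $\sum_j\omega_{\theta+2rj}\le16$. Hence $\int\omega_\theta\,d\theta\le32r$.

It remains to prove the Claim.

**Step 1: weights.** Draw a uniform set $S$. Put each element outside $S$ into a set $U$ independently with probability $1/2$. For $b\in U$, define the weight

$$\alpha_b=F(b\mid S)_++F(b\mid S\cup U)_-.$$

By submodularity, $|F(b\mid X)|\le\alpha_b$ whenever $S\subseteq X\subseteq S\cup U$.

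The function $\Xi(X)=\sum_{b\notin X}F(b\mid X)_+$ is nonincreasing in $X$. For a random set of density $p$,

$$\mathbf E\,\Xi(X)\le\frac1p\,\mathbf E\sum_{b\in X}F(b\mid X)_+\le\frac\omega p.$$

The last step holds because removing the elements with positive marginals lowers $F$ by at least their sum.

A random set of density $p$ contains the union of $\ell$ independent sets of density $p/\ell$. Markov's inequality for each of them shows that $\Xi(X)\le2\ell\omega/p$, except with probability $2^{-\ell}$. Apply this to $F$ at $S$, and to $X\mapsto F(X^c)$ at $(S\cup U)^c$. Except with probability $2^{1-\ell}$,

$$\sum_{b\in U}\alpha_b\le12\ell\omega\le24\ell. \tag{11}$$

Our output will always be bounded by $\Gamma^{O(1)}$, so the exceptional event is negligible. Fix $S$ and $U$ satisfying (11), and put $v_a=F(a\mid S)$. Since $\mathbf EF(a\mid S)=4\,\mathbf E[\mathbf 1\{a\in U\}v_a]$, it suffices to estimate $v_a$ for $a\in U$.

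**Step 2: the queries.** One query is $S$. Split the others into groups $J_1,J_2,J_3$ with $|J_1|=|J_2|=2P^2+1$. A *pattern* is a set of these queries. It is *short* if it has at most $P$ members, so there are at most $M$ short patterns. It is *long* if it contains $J_1\cup J_2$.

Let $\upsilon$ be the uniform law on long patterns. Define a signed measure on short patterns by

$$\upsilon^\circ(A)=\sum_{A'\supseteq A,\ |A'|\le P}(-1)^{|A'\setminus A|}\,\upsilon\{\pi:\pi\supseteq A'\}.$$

Then $|\upsilon^\circ(A)|\le M$. By Möbius inversion, $\upsilon-\upsilon^\circ$ annihilates every polynomial of degree at most $P$ in the indicator vector of the pattern.

The *levels* are $\tau=4,2,1,\dots,\tau_0$, where $\tau_0\in[T^{-11},2T^{-11})$. At level $\tau$, put $\rho=\tau/(100\ell B^2M^2)$. Define a law $\mu_0$ as follows. For each nonempty short $A$, place mass $\rho M$ on $A$ and a further mass $\rho M$ on $A\cap J_1$. Place the remaining mass on $\emptyset$. For $s\in[0,1]$, let

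$$\mu_s=\mu_0+s\rho(\upsilon-\upsilon^\circ).$$

This is a probability law. It gives mass $s\rho$ to long patterns and at most $4\rho M^2$ to nonempty patterns.

Give each $b\in U$ an independent pattern $\pi_b\sim\mu_s$. Let

$$y_j=F(S\cup\{b:j\in\pi_b\})-F(S)+\xi_j.$$

The $\xi_j$ are independent centred Gaussians drawn by the algorithm. Their standard deviation is $\tau/(100\ell)$ on $J_1$ and $\tau/(200\ell)$ elsewhere. These deviations exceed $T^{-12}$, so rounding the answers changes the law of $y$ by $O(T^{-17})$ in total variation. We may ignore it.

Let $Y_1$ and $Y_2$ be the medians of $y$ on $J_1$ and $J_2$. Put $\psi_\tau(Y)=Y\,\mathbf 1\{|Y|\ge\tau\}$. Let $Z$ be $\psi_{\tau/2}(Y_2)-\psi_\tau(Y_1)$, truncated to $[-2\tau,2\tau]$. Say that $a$ *passes* if $\pi_a$ is long and $\pi_a\cap J_3$ differs from $\{j\in J_3:|y_j|\ge\tau/4\}$ in at most $P^2$ places.

The estimator picks one of the $n_0=O(\ell)$ levels and an index $i\in\{1,\dots,P+1\}$, both uniformly. It runs this experiment with $s=i/(P+1)$ and returns

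$$\hat u_a=4n_0(P+1)(-1)^{i-1}\binom{P+1}i\frac{Z}{s\rho}\,\mathbf 1\{a\in U\text{ and }a\text{ passes}\}. \tag{12}$$

Since $|Z|\le2\tau$, we have $|\hat u_a|\le\Gamma^{O(1)}$.

**Step 3: the second moment.** Call $b$ *heavy* if $\alpha_b>\tau/B$, and *light* otherwise. Call $b$ *used* if $\pi_b\ne\emptyset$. By (11), the number $n_1$ of heavy elements satisfies

$$4\rho M^2n_1\le\omega/(2B)\le1/B. \tag{13}$$

For every $s$, each of the following events fails with probability $O(T^{-40})$.

- (a) At most $P$ heavy elements are used. This follows from (13), since $B^{-P}=T^{-40}$.
- (b) The used light elements have total weight at most $\tau/100$. This is a Chernoff bound, as the terms are at most $\tau/B$ and their sum has mean at most $\tau/B^2$.
- (c) All $|\xi_j|\le\tau/100$.

If (b) and (c) hold and no heavy element is used, then all $|y_j|\le\tau/50$, and so $Z=0$. By (13), $\Pr[Z\ne0]\le\omega+O(T^{-40})$.

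At most $k^{P^2}$ patterns can pass for a given $y$. By Chernoff and union bounds, each long pattern is held by $O(m2^{-|J_3|}+\ell)$ elements, except with probability $O(T^{-40})$. Since $|J_3|=k-4P^2-3$, the bound on $\mathbf E\|\hat u\|_2^2$ follows.

**Step 4: the mean at $s=0$.** Fix $a\in U$. Let $g_\tau(s)$ be the mean of $Z\,\mathbf 1\{a\text{ passes}\}$ when $\pi_a\sim\upsilon$ and all other patterns follow $\mu_s$.

At $s=0$ all other patterns are short. Suppose (a)–(c) hold for the elements other than $a$. Heavy elements among them then touch at most $P^2$ queries. Every other query satisfies

$$|y_j-v_a\mathbf 1\{j\in\pi_a\}|\le\tau/50.$$

So both medians are within $\tau/50$ of $v_a$, and the truncation of $Z$ has no effect. Moreover, $Z\ne0$ forces $|v_a|\ge\tau/2-\tau/50$, and then $a$ passes. Bounding the exceptional event by Cauchy–Schwarz gives

$$g_\tau(0)=\mathbf E\psi_{\tau/2}(Y_2)-\mathbf E\psi_\tau(Y_1)+O(T^{-20}).$$

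Under $\mu_0$, each nonempty trace on $J_1$ is exactly twice as likely as the corresponding trace on $J_2$. The Gaussian deviation on $J_1$ is also twice that on $J_2$. Both these probabilities and these deviations are proportional to $\tau$. Hence $Y_2$ at level $\tau$ has the same law as $Y_1$ at level $\tau/2$, and the sum over levels telescopes. Since $|v_a|\le2$, the term $\psi_4(Y_1)$ vanishes outside the exceptional event. We obtain

$$\sum_\tau g_\tau(0)=v_a+O(T^{-11}). \tag{14}$$

**Step 5: extrapolation to $s=0$.** We show that $g_\tau$ is within $O(T^{-19})$ of a polynomial of degree $P$ on $[0,1]$.

Replace $\mu_s$ by $\mu_0$ for the light elements $b\ne a$, one at a time. Fix all patterns except $\pi_b$. Then $b$ shifts $y$ by a vector $(\delta_j\mathbf 1\{j\in\pi_b\})_j$, where $|\delta_j|\le\tau/B$ and $\delta_j$ does not depend on $\pi_b$. In units of the Gaussian deviations, this shift has length at most $200\ell\sqrt k/B\le B^{-1/2}$.

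Our statistic is bounded by $8$. In these units, the directional derivatives of order $P+1$ of its Gaussian average are therefore at most $8\sqrt{(P+1)!}$. Expand this average to degree $P$ in the shift. The measure $\upsilon-\upsilon^\circ$ annihilates the Taylor polynomial, and the remainder is at most $8B^{-P/2}=8T^{-20}$. The measure $\rho(\upsilon-\upsilon^\circ)$ has total variation at most $2\rho M^2\le1$. So all the replacements together change $g_\tau(s)$ by $O(T^{-19})$.

Now only the heavy elements depend on $s$. Expanding their product law gives a polynomial in $s$. By (13), its coefficient of degree $e$ is at most $8(2\rho M^2n_1)^e\le8B^{-e}$ in absolute value. The terms of degree above $P$ total $O(T^{-40})$, as required.

A polynomial of degree $P$ has vanishing differences of order $P+1$. Hence

$$\sum_{i=1}^{P+1}(-1)^{i-1}\binom{P+1}i\,g_\tau\Big(\frac i{P+1}\Big)=g_\tau(0)+O(2^PT^{-19}).$$

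The pattern $\pi_a$ is long with probability $s\rho$. So (12) and (14) give $\mathbf E[\hat u_a\mid S,U]=4v_a+O(T^{-11})$ for $a\in U$. This proves the Claim. $\square$

### A.6 Proof of Lemma 6

If $T\le n^{30}$, the hypothesis already gives (2). If $n$ is bounded, Theorem 2 does. So let $n$ be large and $T>n^{30}$. We keep the ground set $V$ of Section 5.1, and we fix an instance.

**Restricting the lattice.** For $i,j\in V$, let $L_{ij}=\{X\in L:i\in X,\ j\notin X\}$. These are sublattices, and $L_{\top\bot}=L$. For each nonempty $L_{ij}$, run the single-point algorithm of Theorem 2 on it for $\lfloor T/(8m^2)\rfloor$ rounds, obtaining $X_{ij}$. Use as many rounds again to compute an empirical value $v_{ij}$ of $f(X_{ij})$.

Put $\delta=n^7/\sqrt T$. Each optimization or estimation error has mean $O(n^{5/2}/\sqrt T)$. By Markov's inequality, the event $\mathcal E$ that all of them are at most $\delta$ has probability $1-O(n^{-2})$.

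Let $v=v_{\top\bot}$. Keep the sets $X_{ij}$ with $v_{ij}\le v+3\delta$, and let $L'$ be the lattice they generate. On $\mathcal E$, every kept set has $h\le6\delta$. For a minimizer $X^*$, all $X_{ij}$ with $i\in X^*$ and $j\notin X^*$ are kept. Therefore

$$X^*=\bigcup_{i\in X^*}\bigcap_{j\notin X^*}X_{ij}\in L'.$$

If $X\in L'$, $i\in X$ and $j\notin X$, then some kept set contains $i$ but not $j$. So every $X\in L'$ has an expression of the same form with at most $m^2$ kept sets. Since $h$ is nonnegative and submodular, it is subadditive under both union and intersection. Thus $h\le6m^2\delta$ on $L'$, and $|f-v|\le n^{10}/\sqrt T$ there.

**Shortening the horizon.** Put $M=n^{22}$, $B=\lfloor T/(4M)\rfloor$ and $\alpha=\sqrt B/\log n$. On $\mathcal E$, the submodular function $f'=\alpha(f-v)$ satisfies $|f'|\le1/4$ on $L'$.

Run the assumed algorithm on $L'$ with horizon $M$. Answer each of its rounds by repeating the queries for $B$ real rounds. For each set, take the average, subtract $v$, multiply by $\alpha$, truncate to $[-\frac12,\frac12]$, and round without bias to $\pm1$.

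By Hoeffding's inequality, truncation moves the mean away from $f'(X)$ by at most $e^{-\Omega(\log^2n)}$. Subtracting this bias before rounding would give valid independent oracles for $f'$. The two runs can be coupled to agree except with probability $kMe^{-\Omega(\log^2n)}$. So the output $X_1$ satisfies

$$\mathbf E[h(X_1)\mid\mathcal E]\le\frac1\alpha\,e^{O(\sqrt{\log n\log\log n})}\frac n{\sqrt{kM}}\le e^{O(\sqrt{\log n\log\log n})}\frac n{\sqrt{kT}}.$$

**Guarding against failure.** Run the algorithm of Theorem 2 on $L$ for $\lfloor T/4\rfloor$ fresh rounds, obtaining $X_2$. Estimate $f(X_1)$ and $f(X_2)$ in the remaining rounds, and output the set with the smaller estimate. Since $X_2$ is independent of $\mathcal E$, the expected error is at most

$$\mathbf E[h(X_1)\mid\mathcal E]+\Pr[\mathcal E^c]\cdot O(n^{3/2}/\sqrt T)+O(1/\sqrt T).$$

This proves (2). $\square$
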